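\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\bp}{\mathbf p}
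\newcommand{\bq}{\mathbf q}
\newcommand{\ind}{\mathbf 1}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\IC}{I_{\mathcal C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pc}[1]{\bbP^{#1}_{P,Q}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\see}[1]{\noindent\emph{Proof.} See Appendix~\ref{#1}.\medskip}

\title{The optimal delay of non-partitioned change detection\\
under arbitrary covariate and nuisance drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sequential change detection when ``no change'' means only that the
conditional law of a response given a covariate stays in one unknown regime of
a model. Covariates and nuisance parameters may drift arbitrarily and
adaptively, and the model is arbitrary up to a measurability condition. For a
change between i.i.d.\ segments with fixed laws $P$ and $Q$, we show that the
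delay is governed by the pairs of laws that one regime can interpolate on two
independent samples. Let $\IC$ be the smallest divergence from $Q$ to a law so
paired with $P$, and suppose $0<\IC\le\KL(Q\|P)<\infty$. For a change at time
$T\gg\log(1/\alpha)$, a single detector with false-alarm probability at most
$\alpha$ has first-order delay at most
\[
 \frac{\log T}{\KL(Q\|P)}+\frac{\log(1/\alpha)}{\IC}.
\]
For regular models, which include all models with discrete responses or bounded
conditional densities, no valid detector is faster as $\alpha\to0$, except at a
vanishing fraction of changepoints, and changes with $\IC=0$ are undetectable.
For these models we also find the optimal delay under local average run length
control, and the sharp threshold when $T$ is of order $\log(1/\alpha)$. Examples
include binary regression, classification with bounded noise, where $\IC$ has an
explicit shattering formula, and the monitoring of continuous functionals.
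\end{abstract}

\section{Introduction}

Observations $Z_t=(X_t,Y_t)$ arrive one at a time in a product
$\cZ=\cX\times\cY$ of Polish spaces. A \emph{model} is a family
$\mathcal C=\{C_\theta:\theta\in\Theta\}$ of \emph{regimes}, where
$C_\theta(x)$ is a nonempty set of laws on $\cY$ for each $x\in\cX$. Write
$p_t$ for the conditional law of $Y_t$ given $Z_1,\dots,Z_{t-1},X_t$. The
no-change hypothesis is
\[
 H_0:\quad\text{for some unknown }\theta,\quad
 p_t\in C_\theta(X_t)\ \text{ almost surely for every }t.
\]
Let $\cN$ be the set of laws of $(Z_t)$ that satisfy $H_0$. The covariates are
unrestricted, and the position of $p_t$ within $C_\theta(X_t)$ may depend on the
past in any way. The alternative is
\[
 \Pc T=P^T\otimes Q^\infty .
\]
Here $P=\mu\otimes f$, where $\mu$ is a covariate law and $f$ is a Borel kernel
with $f(x)\in C_{\theta_0}(x)$ for some $\theta_0$ and all $x$. The law $Q$ is
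arbitrary, and $\nu$ denotes its covariate marginal. None of $P,Q,T$ is known.

\citet{saha} study the \emph{non-partitioned} problem, in which the model is not
divided in advance into pre-change and post-change laws. Their detector takes an
infimum of point-null e-processes over the candidate no-change laws. They
observe that growth against each candidate does not imply growth of the infimum,
and they assume ``local REGROW witnesses'' to bridge the gap. Their general
theorem concerns i.i.d.\ nulls, the case with no covariates and singleton
regimes. Their bounded-mean detector, however, is valid when everything except
the conditional mean drifts, and their Markov detector conditions on a
covariate. This raises the question of how much information survives the infimum
in a general model.

Information can really be lost. Suppose a regression function in the model
agrees with $f$ at the first $T$ covariates and with some other function at the
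later ones. It then explains the data with no change at all, even if it equals
$f$ almost everywhere. We show that a randomized form of this interpolation
accounts exactly for the loss, in every regular model.

\subsection{Performance metrics}

A detector is a stopping time $\tau$ for $\cF_t=\sigma(Z_1,\dots,Z_t)$. We call
it \emph{valid} if it meets whichever of the next two constraints is in force.

\paragraph{Probability of false alarm (PFA).}
We require $\bbP(\tau<\infty)\le\alpha$ for all $\bbP\in\cN$.

\paragraph{Local average run length (ARL).}
We require $\bbP(\tau\le n)\le n/A$ for all $n$ and all $\bbP\in\cN$. This is
the constraint in the ARL lower bounds of \citet{saha}. Our detector also has
$\E\tau\ge A$, but that condition alone is too weak to support such lower bounds
for general composite nulls \citep{ramdas}.

To treat both constraints at once, put
\begin{equation}\label{eq:L}
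 L=\log(1/\alpha)\ \text{ under PFA control},\qquad
 L=\log(A/T)\ \text{ under ARL control}.
\end{equation}
In both cases a valid detector satisfies $\Pc T(\tau\le T)\le e^{-L}$.

\paragraph{Delay.}
We bound $\tau-T$ in probability. Under ARL control we also bound the
conditional average detection delay
$\mathrm{CADD}^T_{P,Q}(\tau)=\E^T_{P,Q}[\tau-T\mid\tau>T]$. Limits are taken
along sequences of $(T,\alpha)$ or $(T,A)$, with the model, $P$ and $Q$ fixed.

\subsection{Background and related works}

\paragraph{E-processes and e-detectors.}
A nonnegative adapted process is an e-process if its null expectation is at most
one at every stopping time $\sigma$. It is an e-detector if that expectation is
at most $\E\sigma$. Summing restarted e-processes gives an e-detector
\citep{shin}. For i.i.d.\ nulls, \citet{ram1} construct growth-optimal
e-processes under weak compactness. For arbitrary i.i.d.\ nulls, \citet{ram2}
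and \citet{degenne} characterize the optimal rates through a limit over block
lengths, and \citet{ramdas} characterizes partitioned change detection.

\paragraph{Non-partitioned detection.}
Under their witness assumption, \citet{saha} obtain the delay
$\{\log(1/\alpha)+\log T\}/\KL(Q\|P)$ for late changes. They also show that
changes at times $o(\log(1/\alpha))$ are undetectable.
\citet{bhattacharyya} attain the rate $\KL(Q\|P)$ with conformal martingales and
no model. Both general results guard against i.i.d.\ nulls only, so their
detectors may raise an alarm when just the covariate law moves.

\paragraph{Conditional hypotheses and drift.}
Without restrictions on the conditional law, conditional independence and
conditional two-sample hypotheses are untestable for continuous covariates
\citep{shah,lee}. \citet{bastian} monitor regression changes with neural
networks, assuming stationary covariates. \citet{brandao} prove a Stein lemma
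against an adversary who moves adaptively within one known convex set.
\citet{casgrain} build sequential tests for elicitable functionals. We know of
no earlier exact delay for an arbitrary union of regimes with unrestricted
covariates.

\paragraph{Borrowed ideas.}
The comparison of two independent samples goes back to \citet{vc}.
\citet{talagrand} characterized Glivenko--Cantelli classes by almost sure
shattering, and \citet{barber} used an almost-everywhere VC dimension in a
hardness result for predictive inference. Definition~\ref{def:ghost} is a
relative of these notions that retains enough detail to give an exact exponent.
Weighted sums of two divergences appear in \citet{gutman}. Data-dependent error
spending follows the spirit of \citet{foster}, and our changes of measure are of
the kind used by \citet{lai}.

\subsection{Our contribution}

\begin{itemize}
\item We attach to a model a compact set $\cK$ of \emph{ghost pairs} of laws,
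and the number $\IC=\min\{\KL(Q\|R'):(P,R')\in\cK\}$. For regular models
(Definition~\ref{def:regular}), a change is undetectable at every $T$ exactly
when $\IC=0$.
\item Put $I^*=\KL(Q\|P)$. For regular models with $0<\IC\le I^*<\infty$, and
for $1\ll L\ll T$, we prove that the optimal first-order delay is
\begin{equation}\label{eq:main}
 \frac{\log T}{I^*}+\frac{L}{\IC}.
\end{equation}
One detector attains it for all such $(P,Q)$, and this upper bound needs no
regularity. The lower bound holds for all but a vanishing fraction of the
changepoints in $(T,2T]$, and at $T$ itself when $\log T=o(L)$.
\item When $T$ is of order $L$, the same set $\cK$ gives a sharp threshold for
detection by a given deadline in regular models.
\item We evaluate $\IC$ in three settings. In particular, a weakly closed class
of binary regression functions never loses information if and only if it is a
Glivenko--Cantelli class.
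\end{itemize}
Section~\ref{sec:method} defines $\cK$ and the detectors.
Sections~\ref{sec:reg}--\ref{sec:fun} contain the examples, and
Sections~\ref{sec:upper} and~\ref{sec:lower} contain the general theorems. The
appendices contain the proofs.

\section{Method}\label{sec:method}

Fix compact metric spaces $\bar\cX$ and $\bar\cY$ that contain $\cX$ and $\cY$
as Borel subsets, and put $\bar\cZ=\bar\cX\times\bar\cY$. We take $\bar\cY=\cY$
if $\cY$ is compact, and the one-point compactification if $\cY$ is $\R^k$ or
countably infinite and discrete. Let $\cM$ be the compact space of laws on
$\bar\cY$. We write $R\varphi=\int\varphi\,dR$. Weak convergence is metrized by
$\rho(R,R')=\sup|R\varphi-R'\varphi|$, the supremum being over $1$-Lipschitz
$\varphi$ with values in $[0,1]$. On pairs of laws we add the two distances.

The set of \emph{fits} to $\bx\in\cX^n$ is
\[
 \cA_n(\bx)=\bigcup_\theta\ C_\theta(x_1)\times\dots\times C_\theta(x_n)
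 \subseteq\cM^n.
\]
Our only standing assumption on the model is that
$\{(\bx,\bp):\bp\in\cA_n(\bx)\}$ is analytic for each $n$. This holds when
$\Theta$ is standard Borel and the relation $p\in C_\theta(x)$ is Borel. Infima
of Borel functions over fits are then universally measurable, and they admit
universally measurable near-minimizers
\citep[Propositions 7.47 and 7.50]{bertsekas}. All $\sigma$-fields are
universally completed.

\subsection{Ghost pairs and information numbers}

For $\bx\in\cX^n$ and $\bq\in\cM^n$, let
\[
 \Delta_n(\bx,\bq)=\inf_{\bp\in\cA_n(\bx)}\max_{i\le n}\rho(p_i,q_i).
\]
We also regard $\Delta_n$ as a function of the $n$ pairs $(x_i,q_i)$.

\begin{definition}[Ghost pairs]\label{def:ghost}
A finite measure $\zeta$ on $\cX\times\cM$ is \emph{interpolable} if
$\Delta_n=0$ holds $\zeta^n$-almost everywhere for every $n$. For a law $\xi$ on
$\cX\times\cM$, let $\bar\xi=\int\delta_x\otimes q\ \xi(dx,dq)$, a law on
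$\bar\cZ$. The set of \emph{ghost pairs} is
\[
 \cK=\bigl\{(\bar\xi,\bar\xi'):\ \xi,\xi'\text{ have first marginals }\mu,\nu,
 \text{ and }\xi+\xi'\text{ is interpolable}\bigr\}.
\]
\end{definition}

In words, draw two samples of covariates, and attach an independent random
response law to each covariate. We ask that, almost surely, a single regime can
match all the attached laws to any precision. That regime may depend on the
samples. Interpolability depends only on the null sets of $\zeta$, so it is a
shattering property.

For $\lambda,u\in(0,\infty)$, define
\begin{equation}\label{eq:info}
 J(\lambda,u)=\min_{(R,R')\in\cK}
 \bigl\{\lambda\KL(P\|R)+u\KL(Q\|R')\bigr\},\qquad
 \IC=\min_{R':\,(P,R')\in\cK}\KL(Q\|R').
\end{equation}

\begin{lemma}\label{lem:basic}
The set $\cK$ is compact and contains $(P,\nu\otimes f)$. The minima in
\eqref{eq:info} are attained, $\IC\le\KL(Q\|\nu\otimes f)\le I^*$, and
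$J(\lambda,u)\uparrow u\IC$ as $\lambda\to\infty$.
\end{lemma}
\see{app:ghost}

\subsection{An e-process for PFA control}

Fix a dense sequence $(\varphi_j)$ in $C(\bar\cZ)$, and put
$\gamma_j=1/\{j(j+1)\}$. For a block $B$ of consecutive times and a law $R$ on
$\bar\cZ$, let
\[
 G_B(R)=\sum_{j\ge1}\gamma_j
 \exp\Bigl\{\sum_{i\in B}\varphi_j(Z_i)-|B|\log Re^{\varphi_j}\Bigr\}.
\]
For disjoint blocks $B,B'$, let $\cS_{B,B'}$ be the set of pairs
\[
 \Bigl(\frac1{|B|}\sum_{i\in B}\delta_{X_i}\otimes p_i,\
       \frac1{|B'|}\sum_{i\in B'}\delta_{X_i}\otimes p_i\Bigr)
\]
obtained as $(p_i)_{i\in B\cup B'}$ ranges over the fits to
$(X_i)_{i\in B\cup B'}$. The evidence that no regime explains both blocks is
\[
 E_{B,B'}=\inf_{(R,R')\in\cS_{B,B'}}G_B(R)\,G_{B'}(R').
\]

We weight the candidate changepoints using the data. Call $s\ge l$ a
\emph{$(j,l)$-hit} if $\sum_{i=s-l+1}^s\varphi_j(Z_i)\ge0$, and let $k(j,l,s)$
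count the $(j,l)$-hits up to time $s$. Put
\[
 w_s=\frac{\gamma_s}2+\frac12\sum_{(j,l):\ s\text{ is a }(j,l)\text{-hit}}
 \gamma_j\,\gamma_l\,\gamma_{k(j,l,s)} .
\]
Then $w_s$ is $\cF_s$-measurable and $\sum_sw_s\le1$ on every path. A time
receives a large weight if it ends a pattern that has rarely occurred before.
Writing $r{:}t$ for $\{r,\dots,t\}$, define
\begin{equation}\label{eq:M}
 M_t=\frac12+\frac12\sum_{s=1}^{t-1}w_s\sum_{m=1}^{s}\sum_{n=1}^{t-s}
 \gamma_m\gamma_n\,E_{1:m,\;s+1:s+n},
 \qquad
 \tau^{\rm PFA}_\alpha=\inf\{t:M_t\ge1/\alpha\}.
\end{equation}
This construction uses the model, but not $P$, $Q$, $T$ or $\cK$.

\begin{theorem}[PFA control]\label{thm:pfa}
$(M_t)$ is a nondecreasing e-process for $\cN$, and
$\bbP(\tau^{\rm PFA}_\alpha<\infty)\le\alpha$ for every $\bbP\in\cN$.
\end{theorem}
\see{app:valid}

\subsection{SR-style e-detector for ARL control}

Let $M_{r:t}$ be the statistic in \eqref{eq:M} computed from $Z_r,\dots,Z_t$.
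Its Shiryaev--Roberts (SR) sum and the associated detector are
\[
 D_t=\sum_{r=1}^tM_{r:t},\qquad \tau^{\rm ARL}_A=\inf\{t:D_t\ge A\}.
\]

\begin{theorem}[ARL control]\label{thm:arl}
$(D_t)$ is an e-detector for $\cN$. Under every $\bbP\in\cN$, we have
$\E\tau^{\rm ARL}_A\ge A$ and $\bbP(\tau^{\rm ARL}_A\le n)\le n/A$ for all $n$.
\end{theorem}
\see{app:valid}

We now compute $\IC$ for three kinds of models. All of them are regular, so both
the upper and the lower bounds behind \eqref{eq:main} apply to them.

\section{Example 1: Binary regression}\label{sec:reg}

Let $\cY=\{0,1\}$, and identify a law on $\cY$ with its mean. Let $\cH$ be a
class of functions $\cX\to[0,1]$, indexed by a standard Borel space so that
$(h,x)\mapsto h(x)$ is Borel. The regimes are $C_h(x)=\{h(x)\}$. Write
$P=\mu\otimes f$ with $f\in\cH$, and $Q=\nu\otimes g$. The conditional
information available to a statistician who knows $f$ is
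$\int\kl(g,f)\,d\nu$, where $\kl$ is the binary relative entropy.

Recall that $\cH$ is \emph{$\mu$-Glivenko--Cantelli} if
$\E\sup_{h\in\cH}|\mu_nh-\mu h|\to0$, where $\mu_n$ is the empirical law of $n$
independent draws from $\mu$.

\begin{theorem}[When no information is lost]\label{thm:gc}
Fix $\mu$ and consider the following statements.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\cH$ is $\mu$-Glivenko--Cantelli.
\item $\IC=\int\kl(g,f)\,d\nu$ for all $f\in\cH$, all $\nu\ll\mu$ and all Borel
$g:\cX\to[0,1]$.
\item $\IC>0$ for $\nu=\mu$, all $f\in\cH$ and all Borel $g$ with
$\mu(g\ne f)>0$.
\end{enumerate}
Then \textup{(a)}$\Rightarrow$\textup{(b)}$\Rightarrow$\textup{(c)}. If $\cH$ is
weakly closed in $L^2(\mu)$, the three statements are equivalent.
\end{theorem}
\see{app:examples}

Weak closedness says that $\{\mu\otimes h:h\in\cH\}$ is weakly compact. Against
i.i.d.\ nulls, weak compactness already gives the full rate \citep{saha}.
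Against covariate drift, a weakly compact class either keeps the full rate for
every change or misses some change completely.

Under (b) we have $I^*=\KL(\nu\|\mu)+\IC$. A covariate shift that accompanies
the change therefore shortens the first term of \eqref{eq:main}, although such a
shift is itself allowed under the null.

At the other extreme, only the atoms of $\mu$ carry information. The next
formula quantifies the hardness phenomenon of \citet{shah} and \citet{lee} for
our null.

\begin{proposition}[Unrestricted regression]\label{prop:atoms}
If $\cX=[0,1]^k$ and $\cH$ consists of all continuous functions into $[0,1]$,
then $\IC=\sum_{x:\,\mu\{x\}>0}\nu\{x\}\,\kl(g(x),f(x))$.
\end{proposition}
\see{app:examples}

\section{Example 2: Classification with drifting noise}\label{sec:class}

Now let $\cH$ be a class as above whose members take values in $\{0,1\}$, and
fix $\eta\in(0,1/2)$. Let $C_h(x)$ contain every law under which $Y\ne h(x)$ has
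probability at most $\eta$. The null says that the Bayes classifier is a fixed
member of $\cH$, while the covariates and the noise level drift. Let $h_0$ be
the pre-change classifier, take $\nu=\mu$, and put
$e(x)=Q(Y\ne h_0(x)\mid X=x)$.

Call a Borel set $S\subseteq\cX$ \emph{free} if the following holds for every
$n$ and $\mu^n$-almost every $\bx$: each labeling $\sigma\in\{0,1\}^n$ that has
$\sigma_i=h_0(x_i)$ whenever $x_i\notin S$ equals $(h(x_i))_{i\le n}$ for some
$h\in\cH$.

\begin{theorem}[Shattering formula]\label{thm:class}
In this model,
\[
 \IC=\min_{S\text{ free}}\ \int_{\cX\setminus S}
 \kl\bigl(\max\{e(x),\eta\},\eta\bigr)\,\mu(dx).
\]
\end{theorem}
\see{app:examples}

For instance, let $\cX$ be the closed unit disc, let $\cH$ consist of the
indicators of its compact convex subsets, and let $h_0\equiv1$. Let $\mu$ mix
the uniform laws on the disc and on its boundary circle. The circle is free,
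because the convex hull of the points labeled $1$ contains no other point of the
circle. No set of positive area is free, because an interior point lies in the
convex hull of sufficiently many other sample points with positive probability.
Hence $\IC$ is the integral over the open disc. Label changes on the circle
contribute to $I^*$, but they contribute nothing to $\IC$.

\section{Example 3: Monitoring a functional}\label{sec:fun}

Suppose there are no covariates and $\cY$ is compact. Let $\cP$ be a convex,
weakly closed set of laws, and let $\psi:\cP\to\R^k$ be weakly continuous. The
regimes are the nonempty level sets $C_\theta=\{R\in\cP:\psi(R)=\theta\}$.

\begin{theorem}[Which functionals can be monitored]\label{thm:fun}
In this model,
\[
 \IC=\min\bigl\{\KL(Q\|R):\ P,R\in\overline{\operatorname{conv}}\,C_\theta
 \text{ for some }\theta\bigr\}.
\]
We have $\IC>0$ for all $P,Q\in\cP$ with $\psi(P)\ne\psi(Q)$ if and only if
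every level set is convex. In that case
$\IC=\min\{\KL(Q\|R):R\in C_{\psi(P)}\}$.
\end{theorem}
\see{app:examples}

Convexity of the level sets is also the classical necessary condition for
elicitability \citep{gneiting}. For the mean on $[0,1]$, $\IC$ is the betting
information $I_{\rm bet}$ of \citet{saha}, whose PFA delay bound is
$(\log T+L)/I_{\rm bet}$ to first order. Against the conditional-mean null,
\eqref{eq:main} shows that the optimum is $\log T/I^*+L/I_{\rm bet}$.

\section{Detection delay upper bound for general models}\label{sec:upper}

\subsection{Uniform growth without witnesses}

The random set $\cS_{B,B'}$ ranges over all regimes, including those tailored to
the observed covariates. The next theorem shows that it nevertheless stays close
to $\cK$. It takes the place of a uniform law of large numbers, which need not
hold.

\begin{theorem}[Every fit is nearly a ghost pair]\label{thm:conc}
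For each $\eps>0$ there is $n_0$ with the following property. If
$|B|=m\ge n_0$, $|B'|=n\ge n_0$, and the covariates in the two blocks have law
$\mu^m\otimes\nu^n$, then
\[
 \bbP\Bigl(\sup_{(R,R')\in\cS_{B,B'}}\dist\bigl((R,R'),\cK\bigr)>\eps\Bigr)
 \le e^{-\eps^2\min(m,n)/4}.
\]
\end{theorem}
\see{app:ghost}

\begin{theorem}[Growth of the infimum]\label{thm:growth}
Let $\lambda,u>0$ and $0<c<J(\lambda,u)$. There is $\kappa>0$ such that the
following holds for all large real $\ell$. If $|B|=\lfloor\lambda\ell\rfloor$,
$|B'|=\lfloor u\ell\rfloor$, and the data in the two blocks have law
$P^{|B|}\otimes Q^{|B'|}$, then
$\bbP(\log E_{B,B'}<c\ell)\le e^{-\kappa\ell}$.
\end{theorem}
\see{app:upper}

\subsection{The delay bounds}

In the next two theorems, $\tau$ is either $\tau^{\rm PFA}_\alpha$ or
$\tau^{\rm ARL}_A$, and $L$ is as in \eqref{eq:L}. We use $1/\infty=0$.

\begin{theorem}[Late changes]\label{thm:upper}
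Suppose $\IC>0$, and fix $a>1/I^*$ and $b>1/\IC$. If $T\to\infty$ and
$0\le L=o(T)$, then
\[
 \Pc T(\tau\le T+a\log T+bL)\longrightarrow1 .
\]
For the ARL detector, if also $T/A\to0$, then
$\mathrm{CADD}^T_{P,Q}(\tau)\le(1+o(1))(a\log T+bL)$.
\end{theorem}

\begin{theorem}[Short histories]\label{thm:upper-short}
Suppose $L\to\infty$ and $T/L\to\lambda\in(0,\infty)$. If $J(\lambda,u)>1$, then
$\Pc T(\tau\le T+uL)\to1$.
\end{theorem}
\see{app:upper}

For the model of all i.i.d.\ laws, $\Delta_2=0$ forces $q_1=q_2$. Every ghost
pair is then diagonal and $\IC=I^*$. The resulting detector is valid for any
smaller i.i.d.\ class, so Theorem~\ref{thm:upper} gives the general delay rate
of \citet{saha} with no witness assumption. This special case agrees with
\citet{bhattacharyya}.

\section{Detection-delay lower bounds}\label{sec:lower}

Ghost pairs are defined through weak limits, whereas a detector may use any
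measurable event. The following condition connects the two.

\begin{definition}[Regular model]\label{def:regular}
A model is \emph{regular} if, for all $n$ and $\bx$ and every $\bq$ in the
closure of $\cA_n(\bx)$, there are $\bp^k\in\cA_n(\bx)$ such that
$q_i(F)\le\liminf_kp^k_i(F)$ for all $i\le n$ and all Borel $F\subseteq\cY$.
\end{definition}

\begin{proposition}\label{prop:regular}
Each of the following conditions implies regularity.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\cY$ is finite or countable, with the discrete topology.
\item $\cY=\R^k$ and, for each $x$, the laws in $\bigcup_\theta C_\theta(x)$
have uniformly bounded Lebesgue densities.
\item Every $\cA_n(\bx)$ is closed.
\item $\cY=[0,1]$ and $C_h(x)$ consists of all laws with mean $h(x)$, where $h$
ranges over a class of functions into $[0,1]$.
\end{enumerate}
\end{proposition}
\see{app:lower}

Conditions (i), (ii) and (iv) place no limit on the complexity of the dependence
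on $x$. The theorems below apply to every valid detector, including those
designed with knowledge of $P$ and $Q$.

\begin{theorem}[Undetectable changes]\label{thm:zero}
If the model is regular and $\IC=0$, then every detector satisfies
$\Pc T(\tau\le n)\le\sup_{\bbP\in\cN}\bbP(\tau\le n)$ for all $T$ and $n$.
\end{theorem}

\begin{theorem}[Late changes]\label{thm:lower}
Let the model be regular. Fix $a,b\ge0$ with $aI^*<1$ and $b\IC<1$, where
$0\cdot\infty=0$. If $L\to\infty$ and $L=o(T)$, then any valid detectors satisfy
\[
 \frac1T\sum_{s=T+1}^{2T}\Pc s(\tau\le s+a\log T+bL)\longrightarrow0
 \qquad\text{and}\qquad
 \Pc T(\tau\le T+bL)\longrightarrow0 .
\]
Under PFA control at a fixed level $\alpha$,
\[
 \limsup_{T\to\infty}\frac1T\sum_{s=T+1}^{2T}\Pc s(\tau\le s+a\log T)\le\alpha .
\]
\end{theorem}

\begin{theorem}[Short histories]\label{thm:lower-short}
Let the model be regular, and suppose $L\to\infty$ and
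$T/L\to\lambda\in(0,\infty)$. If $J(\lambda,u)<1$, then any valid detectors
satisfy $\Pc T(\tau\le T+uL)\to0$.
\end{theorem}
\see{app:lower}

Taking $a=(1\pm\eps)/I^*$ and $b=(1\pm\eps)/\IC$ in Theorems~\ref{thm:upper}
and~\ref{thm:lower} gives \eqref{eq:main}. The averaging is needed for the
$\log T$ term, because a detector may spend its whole error budget on one
changepoint. At a fixed PFA level, a regular model thus exhibits a dichotomy for
changes with $I^*<\infty$. Either $\IC=0$ and the change is undetectable, or the
first-order delay is $\log T/I^*$, just as for the simple null $P^\infty$.

\begin{remark}[Regularity cannot simply be dropped]
On $\cY=[0,1]$ with no covariates, let one regime contain only the uniform law,
and let a second contain all laws on the rationals. Every pair is a ghost pair.
Yet any detector for the uniform null becomes valid if it is silenced whenever
$Y_1$ is rational, and it keeps its power. So Theorem~\ref{thm:zero} fails for
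this model.
\end{remark}

\section{Conclusion}

For regular models, the first-order cost of an unknown regime and of arbitrary
drift is determined by the set of ghost pairs. This set decides whether a change
can be detected, how much history is needed, and how long detection takes. Our
results are asymptotic for each fixed $(P,Q)$, and they assume i.i.d.\ segments
under the alternative. We make no claim that the detector is computationally
efficient. Rates that are uniform over alternatives, and dependent segments, are
not treated here.

\appendix

\section{Proofs of the main results}

We use the Donsker--Varadhan formula on the compact space $\bar\cZ$:
\begin{equation}\label{eq:dv}
 \KL(Q\|R)=\sup_j\{Q\varphi_j-\log Re^{\varphi_j}\}.
\end{equation}
In particular, $\KL$ is weakly lower semicontinuous.

\subsection{Finite-sample PFA and ARL validity}\label{app:valid}

\begin{proof}[Proof of Theorem~\ref{thm:pfa}]
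Fix $\bbP\in\cN$ with conditional laws $p_i$, and put
$R_B=|B|^{-1}\sum_{i\in B}\delta_{X_i}\otimes p_i$. Almost surely
$(R_B,R_{B'})\in\cS_{B,B'}$. The number $R_Be^{\varphi_j}$ is the arithmetic
mean of the numbers $\int e^{\varphi_j(X_i,y)}p_i(dy)$, $i\in B$. By the AM--GM
inequality,
\[
 G_B(R_B)\le N_B:=\sum_j\gamma_j\prod_{i\in B}
 \frac{e^{\varphi_j(X_i,Y_i)}}{\int e^{\varphi_j(X_i,y)}p_i(dy)} .
\]
Hence $E_{B,B'}\le N_BN_{B'}$. The $i$th factor has conditional mean one given
$\cF_{i-1}$ and $X_i$, so $\E[N_{s+1:s+n}\mid\cF_s]=1$. For each $m$ and $n$,
\[
 \E\sum_{s\ge m}w_sE_{1:m,\,s+1:s+n}
 \le\E\Bigl[N_{1:m}\sum_{s\ge m}w_s\Bigr]\le\E N_{1:m}=1 .
\]
Thus the nondecreasing process $M$ has $\E M_\infty\le1$. It is therefore an
e-process, and Markov's inequality gives the PFA bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arl}]
The same calculation, started at time $r$, gives
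$\E[M_{r:\infty}\mid\cF_{r-1}]\le1$. For any stopping time $\sigma$,
\[
 \E D_\sigma\le\sum_{r\ge1}\E[\ind\{\sigma\ge r\}M_{r:\infty}]\le\E\sigma .
\]
With $\tau=\tau_A^{\rm ARL}$ and $\sigma=\tau\wedge n$, this gives
$A\,\bbP(\tau\le n)\le\E[\tau\wedge n]\le n$. Since $D_t\ge t/2$, we have
$\tau\le\lceil2A\rceil$ on every path. Taking $n=\lceil2A\rceil$ gives
$\E\tau\ge A$.
\end{proof}

\subsection{Ghost pairs}\label{app:ghost}

The function $\Delta_n$ is symmetric in the pairs $(x_i,q_i)$, and deleting a
pair cannot increase it. Expanding $(\xi+\xi')^n$ therefore shows that
$\xi+\xi'$ is interpolable if and only if
\begin{equation}\label{eq:crit}
 \int\Delta_{2l}\,d\bigl(\xi^l\otimes(\xi')^l\bigr)=0\qquad\text{for all }l\ge1.
\end{equation}

\begin{lemma}\label{lem:cont}
Let $\Gamma_k\to\Gamma$ weakly as laws on $\bar\cX^n\times\cM^n$. Suppose they
all have the same first marginal $\pi$, carried by $\cX^n$. Then
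$\int\Delta_n\,d\Gamma_k\to\int\Delta_n\,d\Gamma$.
\end{lemma}
\begin{proof}
The function $\Delta_n$ is bounded and Lipschitz in $\bq$. So
$\bx\mapsto\Delta_n(\bx,\cdot)$ is a bounded map into the separable Banach space
$C(\cM^n)$. It is $\pi$-measurable because each of its evaluations is.
Continuous maps are dense in $L^1(\pi;C(\cM^n))$. Hence for each $\eps>0$ there
is a jointly continuous $F$ with
$\int\sup_{\bq}|\Delta_n(\bx,\bq)-F(\bx,\bq)|\,\pi(d\bx)\le\eps$. Replacing
$\Delta_n$ by $F$ changes each integral by at most $\eps$, and
$\Gamma_kF\to\Gamma F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The pairs $(\xi,\xi')$ with first marginals $\mu,\nu$ form a compact set. By
Lemma~\ref{lem:cont}, condition \eqref{eq:crit} defines a closed subset. The map
$\xi\mapsto\bar\xi$ is continuous, so $\cK$ is compact. Taking $\xi$ and $\xi'$
to be the laws of $(X,f(X))$ under $\mu$ and $\nu$ shows that
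$(P,\nu\otimes f)\in\cK$. Lower semicontinuity gives attainment, and the chain
rule gives $I^*=\KL(\nu\|\mu)+\KL(Q\|\nu\otimes f)$.

The function $J(\cdot,u)$ is nondecreasing and at most $u\IC$. Suppose its limit
$c$ is finite. Minimizers $(R_\lambda,R'_\lambda)$ have
$\KL(P\|R_\lambda)\le c/\lambda$, so $R_\lambda\to P$ by Pinsker's inequality. A
subsequence converges to some $(P,R')\in\cK$, and lower semicontinuity gives
$u\IC\le u\KL(Q\|R')\le c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Let $V_{m,n}$ be the supremum in the statement. We first show that
$\E V_{m,n}\to0$ as $\min(m,n)\to\infty$.

Suppose instead that $\E V_{m_k,n_k}\ge2\delta>0$ with $m_k,n_k\to\infty$.
Select a fit $(p_i)$, as a universally measurable function of the covariates,
whose pair is at distance at least $V_{m_k,n_k}-\delta$ from $\cK$. Let $\xi_k$
and $\xi'_k$ be the empirical laws of the points $(X_i,p_i)$ in the two blocks.
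Then
\[
 \E\dist\bigl((\bar\xi_k,\bar\xi_k'),\cK\bigr)\ge\delta .
\]
The random pairs $(\xi_k,\xi_k')$ take values in a compact metric space. Along a
subsequence they converge in distribution to a random pair $(\xi,\xi')$, and
$\E\dist((\bar\xi,\bar\xi'),\cK)\ge\delta$. By the law of large numbers, the
first marginals of $\xi$ and $\xi'$ are almost surely $\mu$ and $\nu$.

Fix $l$. Independently of the data, draw $l$ indices uniformly without
replacement from each block. Let $\Gamma_k$ be the unconditional law of the $2l$
selected points $(X_i,p_i)$. Its covariate marginal is exactly
$\mu^l\otimes\nu^l$. Also $\int\Delta_{2l}\,d\Gamma_k=0$, since part of a fit is
a fit. Sampling with replacement would give the law
$\E[\xi_k^l\otimes(\xi_k')^l]$, which differs from $\Gamma_k$ by at most
$l^2/m_k+l^2/n_k$ in total variation. Therefore
$\Gamma_k\to\E[\xi^l\otimes(\xi')^l]$ weakly, and Lemma~\ref{lem:cont} gives
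\[
 \E\int\Delta_{2l}\,d\bigl(\xi^l\otimes(\xi')^l\bigr)=0 .
\]
This holds for every $l$. By \eqref{eq:crit}, $(\bar\xi,\bar\xi')\in\cK$ almost
surely, which is a contradiction.

Now change one covariate in $B$. Any fit can be updated by keeping its regime
and choosing any law that the regime allows at the new point. The associated
pair moves by at most $1/m$. So $V_{m,n}$ has bounded differences $1/m$ in $B$,
and likewise $1/n$ in $B'$. Once $\E V_{m,n}\le\eps/2$, McDiarmid's inequality
gives
\[
 \bbP(V_{m,n}>\eps)\le\exp\Bigl\{-\frac{\eps^2/2}{1/m+1/n}\Bigr\}
 \le e^{-\eps^2\min(m,n)/4}.\qedhere
\]
\end{proof}

\subsection{Upper bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Choose $\delta>0$ with $c+2\delta<J(\lambda,u)$. Let $O_{jk}$ be the open set of
pairs $(R,R')$ such that
\[
 \lambda\{P\varphi_j-\log Re^{\varphi_j}\}
 +u\{Q\varphi_k-\log R'e^{\varphi_k}\}>c+2\delta .
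\]
By \eqref{eq:dv}, these sets cover $\cK$. By compactness, finitely many of them
cover the closed $\eps$-neighborhood of $\cK$ for some $\eps>0$.

Consider the event that $\cS_{B,B'}$ lies in this neighborhood, and that the
block averages of the finitely many functions involved are all within
$\delta/(\lambda+u)$ of their means. By Theorem~\ref{thm:conc} and Hoeffding's
inequality, it fails with probability exponentially small in $\ell$. On this
event, each $(R,R')\in\cS_{B,B'}$ lies in one of the chosen sets $O_{jk}$.
Keeping only the $j$th term of $G_B$ and the $k$th term of $G_{B'}$ gives
\[
 \log\{G_B(R)G_{B'}(R')\}\ge(c+\delta)\ell-C .
\]
The constant $C$ accounts for the weights and for rounding, and it depends only
on the finite cover. The right side is at least $c\ell$ for large $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $d=\lfloor a\log T+bL\rfloor$. We first show that, for arbitrary sequences
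$T\to\infty$ and $0\le L=o(T)$,
\begin{equation}\label{eq:key}
 \Pc T(M_{T+d}\ge4e^L)\longrightarrow1 .
\end{equation}
Choose $a'\in(1/I^*,a)$ and $\delta>0$ with $a'+b\delta<a$. Put
$l=\lceil a'\log T\rceil$, $s=T+l$ and $\ell=L+\delta\log T$. Then
$\ell\to\infty$, $\ell=o(T)$ and $l=O(\ell)$.

\emph{Step 1: the weight $w_s$ is large.}
By \eqref{eq:dv}, some continuous $\varphi$ has
$Q\varphi-\log Pe^\varphi>1/a'$. After adding a constant and approximating, we
find $j$ with
\[
 Q\varphi_j>0,\qquad \log Pe^{\varphi_j}<-1/a'.
\]
By the law of large numbers, $s$ is a $(j,l)$-hit with probability tending to
one. By Markov's inequality, each time up to $T$ is a $(j,l)$-hit with
probability at most $(Pe^{\varphi_j})^l\le1/T$. The expected number of such hits
is at most one, so $k(j,l,s)\le2l$ with probability tending to one. On these
events, $w_s\ge\gamma_j\gamma_l\gamma_{2l}/2$.

\emph{Step 2: the evidence is large.}
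Since $b\IC>1$, Lemma~\ref{lem:basic} provides $\lambda$ and $c$ with
$1<c<J(\lambda,b)$. Put $m=\lfloor\lambda\ell\rfloor$ and
$n=\lfloor b\ell\rfloor$. Eventually $m\le T$ and $l+n\le d$. By
Theorem~\ref{thm:growth} and Step 1, with probability tending to one,
\[
 \log M_{T+d}\ge\log\bigl(\tfrac12w_s\gamma_m\gamma_nE_{1:m,\,s+1:s+n}\bigr)
 \ge c\ell-O(\log\ell)\ge L+\log4 .
\]
This proves \eqref{eq:key}, and with it the PFA statement.

\emph{Step 3: the ARL detector.}
Here $e^L=A/T$. For $r\le\lceil T/2\rceil$, the sequence started at $r$ has
between $T/2$ and $T$ pre-change observations. Since \eqref{eq:key} holds along
arbitrary sequences and $M$ is nondecreasing,
\[
 \max_{r\le\lceil T/2\rceil}\Pc T(M_{r:T+d}<4A/T)\longrightarrow0 .
\]
By Markov's inequality, with probability tending to one at least half of these
starts have $M_{r:T+d}\ge4A/T$. In that case $D_{T+d}\ge A$.

\emph{Step 4: the expected delay.}
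Assume $T/A\to0$. Since $\IC>0$, we have $(P,Q)\notin\cK$, and so $J(1,1)>0$.
Fix $0<c'<J(1,1)$ and put $n_1=(8/c')\log A$. Note that
$\log A=L+\log T=o(T)$. For $1\le n\le T\le A$,
\[
 D_{T+n}\ge M_{T+n}\ge\tfrac14\gamma_T\gamma_n^2E_{1:n,\,T+1:T+n}
 \ge E_{1:n,\,T+1:T+n}/(32A^6).
\]
For large $A$, Theorem~\ref{thm:growth} therefore gives
$\Pc T(\tau>T+n)\le e^{-\kappa n}$ whenever $n_1\le n\le T$. Since
$\tau\le\lceil2A\rceil$, summing tail probabilities yields
\[
 \E^T_{P,Q}(\tau-T)^+\le d+(n_1+1)\Pc T(\tau>T+d)
 +\sum_{n\ge n_1}e^{-\kappa n}+\lceil2A\rceil e^{-\kappa T}
 =d+o(\log A).
\]
Finally, $d\ge\min(a,b)\log A-1$ and $\Pc T(\tau>T)\ge1-T/A\to1$. This proves
the CADD bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper-short}]
For $\lambda'<\lambda$ we have
$J(\lambda',u)\ge(\lambda'/\lambda)J(\lambda,u)$. So we can choose
$\lambda'<\lambda$ and $1<c<J(\lambda',u)$. Put $m=\lfloor\lambda'L\rfloor$ and
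$n=\lfloor uL\rfloor$. Eventually $m\le T$. Theorem~\ref{thm:growth} and the
bound $w_T\ge\gamma_T/2$ give
$\log D_{T+n}\ge\log M_{T+n}\ge cL-O(\log L)$ with probability tending to one.
For either detector, the logarithm of the threshold is at most
$L+\log T=L+O(\log L)$.
\end{proof}

\subsection{Information lower bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Let $\bp^k\to\bq$ with $\bp^k\in\cA_n(\bx)$.

(i) We have $p_i^k\{y\}\to q_i\{y\}$ for each $y\in\cY$, so Fatou's lemma
applies.

(ii) If $F$ is bounded, approximate $\ind_F$ in $L^1(\mathrm{Leb}+q_i)$ by
continuous functions of compact support. The density bound then gives
$p_i^k(F)\to q_i(F)$. For general $F$, intersect it with increasing balls.

(iii) Use the constant sequence $\bq$.

(iv) The mean of $p_i^k$ tends to that of $q_i$. Replace $p_i^k$ by a mixture of
$q_i$ with $\delta_0$ or $\delta_1$ that has the same mean as $p_i^k$, giving
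the point mass the least possible weight. The result is again a fit, and it
converges to $\bq$ in total variation.
\end{proof}

\begin{lemma}[Ghost pairs obey the null constraints]\label{lem:sim}
Let the model be regular, and let $(R,R')\in\cK$. Let $\Phi:\cZ^{m+n}\to[0,1]$
be universally measurable, and extend it by zero to $\bar\cZ^{m+n}$. Then
\[
 \bigl(R^m\otimes(R')^n\bigr)\Phi\le
 \sup_{\bx}\ \sup_{\bp\in\cA_{m+n}(\bx)}
 \Bigl(\bigotimes_{i=1}^{m+n}\delta_{x_i}\otimes p_i\Bigr)\Phi .
\]
\end{lemma}
\begin{proof}
Replacing $\Phi$ by a nonnegative Borel minorant with the same integral on the
left, we may assume that it is Borel. Write $(R,R')=(\bar\xi,\bar\xi')$ as in
Definition~\ref{def:ghost}. The left side is the average of
$(\bigotimes_i\delta_{x_i}\otimes q_i)\Phi$ under $\xi^m\otimes(\xi')^n$. For
almost every $(\bx,\bq)$, the vector $\bq$ lies in the closure of
$\cA_{m+n}(\bx)$. Fix such a point, and take $\bp^k$ from
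Definition~\ref{def:regular}.

Approximation from below by simple functions gives
$\int_\cY v\,dq_i\le\liminf_k\int v\,dp_i^k$ for Borel $v\ge0$. Given Borel
$v_k\ge0$, apply this to $\inf_{k\ge k_0}v_k$ and let $k_0\to\infty$ to obtain
\[
 \int_\cY\liminf_kv_k\,dq_i\le\liminf_k\int v_k\,dp_i^k .
\]
Using this inequality in one coordinate at a time gives
\[
 \Bigl(\bigotimes_i\delta_{x_i}\otimes q_i\Bigr)\Phi
 \le\liminf_k\Bigl(\bigotimes_i\delta_{x_i}\otimes p_i^k\Bigr)\Phi ,
\]
which is at most the stated supremum.
\end{proof}

Each product on the right side of Lemma~\ref{lem:sim} extends to a member of
$\cN$ by repeating its first factor forever. Consequently, for $(R,R')\in\cK$,
\begin{equation}\label{eq:sim}
 \bigl(R^m\otimes(R')^n\bigr)(\tau\le m+n)
 \le\sup_{\bbP\in\cN}\bbP(\tau\le m+n),
\end{equation}
where $\{\tau\le m+n\}$ is regarded as a subset of $\cZ^{m+n}$.

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
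The minimum defining $\IC$ is attained, so $(P,Q)\in\cK$. If $n>T$, apply
\eqref{eq:sim} with block lengths $T$ and $n-T$. If $n\le T$, use
$P^\infty\in\cN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-short}]
Let $(R,R')$ attain $J(\lambda,u)$. Choose $\beta\in(J(\lambda,u),1)$ and put
$n=\lfloor uL\rfloor$. By the law of large numbers, under $P^T\otimes Q^n$ the
likelihood ratio with respect to $R^T\otimes(R')^n$ is at most $e^{\beta L}$
with probability tending to one. Validity makes the right side of \eqref{eq:sim},
with $m=T$, of order $O(e^{-L})$. Hence
$\Pc T(\tau\le T+n)\le o(1)+O(e^{(\beta-1)L})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $d_1=\lceil a\log T\rceil$, $d_2=\lceil bL\rceil$ and $d=d_1+d_2$. For the
statement at a fixed level, take $b=0$. Eventually $d\le T$. Let $R'$ attain
$\IC$, and fix $\beta\in(\max\{aI^*,b\IC\},1)$. Write
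$\eps_T=\sup_{\bbP\in\cN}\bbP(\tau\le3T)$. Then $\eps_T\le3e^{-L}$, and
$\eps_T\le\alpha$ under PFA control.

\emph{Step 1: changing the last $d_2$ observations.}
Let $\Pi$ be any law for an initial stretch of observations, and let $F$ be any
event determined by that stretch and the next $d_2$ observations. If $b>0$, then
$\IC<\infty$. The law of large numbers for $\log(dQ/dR')$ gives
\begin{equation}\label{eq:com}
 (\Pi\otimes Q^{d_2})(F)\le e^{\beta L}\bigl(\Pi\otimes(R')^{d_2}\bigr)(F)+o(1),
\end{equation}
uniformly in $\Pi$ and $F$. If $b=0$, the two measures coincide, and the factor
$e^{\beta L}$ may be replaced by one. Taking $\Pi=P^T$ and using \eqref{eq:sim}
proves that $\Pc T(\tau\le T+bL)\to0$ when $L\to\infty$.

\emph{Step 2: a null that switches after a chance imitation of $Q$.}
For $T<s\le2T$, put
\[
 \Lambda_s=\prod_{i=s+1}^{s+d_1}\frac{dQ}{dP}(z_i),\qquad
 h_s=\frac{\Lambda_s}T\ind\{\Lambda_s\le T^\beta\},\qquad
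 H_s=\sum_{r=T+1}^sh_r ,
\]
and put $H_s=0$ for $s\le T$. If $a>0$, then $I^*<\infty$ and the density
exists. If $a=0$, the product is empty. Let
$F_s=\{\tau\le s+d\}\subseteq\cZ^{s+d}$. For two lists $z\in\cZ^{2T+d_1}$ and
$z'\in\cZ^{d_2}$, define
\[
 \Phi(z,z')=\sum_{s=T+1}^{2T}\bigl\{(H_s\wedge1)-(H_{s-1}\wedge1)\bigr\}\,
 \ind_{F_s}(z_1,\dots,z_{s+d_1},z')\in[0,1].
\]

Suppose the two lists are generated by a product
$\bigotimes_i\delta_{x_i}\otimes p_i$, where $\bp$ is a fit to $\bx$. For
$v\in(0,1)$, let $S_v$ be the first $s\le2T$ with $H_s\ge v$. Form a sequence by
reading $z$ up to time $S_v+d_1$ and then reading $z'$. If there is no such $s$,
read all of $z$ instead. In either case continue with independent draws from
$\delta_{x_1}\otimes p_1$.

The decision to switch depends only on the observations already read. Given the
past, each new observation therefore has one of the laws
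$\delta_{x_i}\otimes p_i$, and these all come from one regime. So the sequence
has a law in $\cN$, and $\tau\le S_v+d$ with $S_v\le2T$ has probability at most
$\eps_T$. The integral of this probability over $v\in(0,1)$ is the mean of
$\Phi$. Lemma~\ref{lem:sim} now gives
\begin{equation}\label{eq:splice}
 \eps_T\ge\bigl(P^{2T+d_1}\otimes(R')^{d_2}\bigr)\Phi
 \ge\frac1T\sum_{s=T+1}^{2T}
 \bigl(P^s\otimes Q^{d_1}\otimes(R')^{d_2}\bigr)(F_s\cap\Omega_s),
\end{equation}
where $\Omega_s=\{\Lambda_s\le T^\beta,\ H_s\le1\}$. The second inequality holds
because on $\Omega_s$ the coefficient of $\ind_{F_s}$ in $\Phi$ equals
$\Lambda_s/T$.

\emph{Step 3: the events $\Omega_s$ are typical.}
Since $aI^*<\beta$, the law of large numbers gives
$\Pc s(\Lambda_s>T^\beta)\to0$, and this probability does not depend on $s$.
Next, $H_s\le H_{s-d_1}+d_1T^{\beta-1}$. Under $\Pc s$, the sum $H_{s-d_1}$
involves only observations with law $P$. Each of its terms has mean at most
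$1/T$ and is bounded by $T^{\beta-1}$. Terms more than $d_1$ apart are
independent. Hence
\[
 \E H_{s-d_1}\le\frac{s-T}T,\qquad
 \operatorname{Var}H_{s-d_1}\le(2d_1+1)T^{\beta-1}\longrightarrow0 .
\]
For each $\delta>0$, Chebyshev's inequality gives $\Pc s(H_s>1)\to0$ uniformly
over $T<s\le(2-\delta)T$. Letting $\delta\downarrow0$ shows that
$T^{-1}\sum_s\Pc s(\Omega_s^c)\to0$.

\emph{Step 4: combining the bounds.}
Apply \eqref{eq:com} with $\Pi=P^s\otimes Q^{d_1}$ and $F=F_s\cap\Omega_s$. By
\eqref{eq:splice} and Step 3,
\[
 \frac1T\sum_{s=T+1}^{2T}\Pc s(\tau\le s+d)\le e^{\beta L}\eps_T+o(1).
\]
This tends to zero if $L\to\infty$. At a fixed PFA level we have $b=0$, so the
factor $e^{\beta L}$ is absent and the bound is $\alpha+o(1)$.
\end{proof}

\section{Proofs for the concrete examples}\label{app:examples}

We write $\xi_x$ for the conditional law of $q$ given $x$ under $\xi$. The
binary models are regular by Proposition~\ref{prop:regular}(i).

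\begin{proof}[Proof of Theorem~\ref{thm:gc}]
(a)$\Rightarrow$(b). Let $(\xi,\xi')$ generate a ghost pair
$(\mu\otimes f,\nu\otimes r)$. By Lemma~\ref{lem:basic}, it suffices to show
that $r=f$ holds $\nu$-almost everywhere. Put $S=\{d\nu/d\mu>0\}$. Let
$\tilde\xi$ have first marginal $\mu$, with $\tilde\xi_x=\xi'_x$ on $S$ and
$\tilde\xi_x=\xi_x$ off $S$. Since $\xi+\tilde\xi\ll\xi+\xi'$, the measure
$\xi+\tilde\xi$ is interpolable.

Draw independent i.i.d.\ sequences $(X_i,q_i)$ from $\xi$ and
$(\tilde X_i,\tilde q_i)$ from $\tilde\xi$. Almost surely, members of $\cH$
match the first $n$ points of both sequences simultaneously, to any precision.
So for every Borel $F\subseteq S$,
\[
 \Bigl|\frac1n\sum_{i\le n}\{\ind_F(X_i)q_i-\ind_F(\tilde X_i)\tilde q_i\}\Bigr|
 \le\sup_{h\in\cH}\bigl|\mu_n(\ind_Fh)-\tilde\mu_n(\ind_Fh)\bigr| ,
\]
where $\mu_n$ and $\tilde\mu_n$ are the two empirical covariate laws. By
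symmetrization, a uniformly bounded class is Glivenko--Cantelli exactly when its
Rademacher averages tend to zero. Multiplication by $\ind_F$ does not increase
these averages, by the contraction principle. The right side therefore tends to
zero in probability. The left side tends to $|\int_F(f-r)\,d\mu|$. Hence $r=f$
holds $\mu$-almost everywhere on $S$.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a), for weakly closed $\cH$. Suppose (a) fails. Take
independent samples of size $n$ from $\mu$, with empirical laws $\mu_n$ and
$\mu_n'$. There is $\eps>0$ such that, for infinitely many $n$, we can select
$h_n\in\cH$ measurably from the second sample so that
$|\mu_n'h_n-\mu h_n|\ge\eps$ with probability at least $\eps$.

The first sample is independent of $h_n$. Chebyshev's inequality, applied to a
finite sup-norm net of the test functions defining $\rho$, gives
$\rho(\mu_n\otimes h_n,\mu\otimes h_n)\to0$ in probability. The pair
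$(\mu_n\otimes h_n,\mu_n'\otimes h_n)$ comes from a fit. By
Theorem~\ref{thm:conc}, its distance from $\cK$ tends to zero in probability. It
follows that $\cK$ is at distance zero from the set
\[
 \bigl\{(\mu\otimes h,R'):\ h\in\cH,\ |R'(Y=1)-\mu h|\ge\eps\bigr\}.
\]
This set is compact because $\cH$ is weakly compact in $L^2(\mu)$. It therefore
meets $\cK$. A common point has the form $(\mu\otimes f,\mu\otimes g)$ with
$f\in\cH$ and $|\mu g-\mu f|\ge\eps$. This change has $\IC=0$, so (c) fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:atoms}]
Let $(\xi,\xi')$ generate a ghost pair $(P,\nu\otimes r)$, and let $x$ be an
atom of both $\mu$ and $\nu$. A fit assigns equal values to equal covariates. So
$\Delta_2=0$ forces $\xi_x$ and $\xi_x'$ to be the same point mass, and
$r(x)=f(x)$. This proves that $\IC$ is at least the stated sum.

Conversely, let $r$ equal $f$ at the atoms of $\mu$ and equal $g$ elsewhere.
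Attach the values of $f$ to a sample from $\mu$, and the values of $r$ to an
independent sample from $\nu$. Almost surely the two samples meet only at atoms
of $\mu$, so equal covariates receive equal values. A continuous function into
$[0,1]$ interpolates these finitely many values. Hence $(P,\nu\otimes r)\in\cK$,
and $\KL(Q\|\nu\otimes r)$ is the stated sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Put $W_0=[0,\eta]$ and $W_1=[1-\eta,1]$, so that $C_h(x)=W_{h(x)}$. The set
$\cA_n(\bx)$ is a finite union of closed boxes. Thus $\Delta_n(\bx,\bq)=0$
exactly when some $h\in\cH$ has $q_i\in W_{h(x_i)}$ for all $i$.

Let $(\xi,\xi')$ generate a ghost pair $(P,R')$, and put
$\zeta_x=\xi_x+\xi_x'$. For almost every $x$, this measure is carried by
$W_0\cup W_1$. The mean of $\xi_x$ lies in $W_{h_0(x)}$, so
$\zeta_x(W_{h_0(x)})>0$. Let $S=\{x:\zeta_x(W_{1-h_0(x)})>0\}$. For almost every
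$\bx$ and every labeling $\sigma$ that agrees with $h_0$ off $S$, the box
$\prod_iW_{\sigma_i}$ has positive measure under $\bigotimes_i\zeta_{x_i}$. It
therefore contains a fit, so $\sigma$ is realized in $\cH$. Thus $S$ is free.
Off $S$ we have $R'(Y\ne h_0(x)\mid X=x)\le\eta$. The conditional divergence
there is at least $\kl(\max\{e(x),\eta\},\eta)$. So $\KL(Q\|R')$ is at least the
stated integral for this $S$.

Conversely, let $S$ be free, and let $\xi_x$ be the point mass at $f(x)$. On
$S$, let $\xi_x'$ be the law on the two endpoints $\{0,1\}$ whose mean is
$Q(Y=1\mid X=x)$. Off $S$, let $\xi_x'$ be the point mass at the response law
that disagrees with $h_0(x)$ with probability $\min\{e(x),\eta\}$. Since $S$ is
free, $\xi+\xi'$ is interpolable. The divergence $\KL(Q\|\bar\xi')$ equals the
stated integral.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fun}]
The set $\cA_n=\{\bp\in\cP^n:\psi(p_1)=\dots=\psi(p_n)\}$ is closed, so the
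model is regular. A measure $\zeta$ is interpolable exactly when it is carried
by $\cP$ and $\psi$ is $\zeta$-almost everywhere constant. The barycenters of
laws on the compact set $C_\theta$ form its closed convex hull. Hence
\[
 \cK=\bigcup_\theta\
 \overline{\operatorname{conv}}\,C_\theta\times
 \overline{\operatorname{conv}}\,C_\theta ,
\]
which gives the formula for $\IC$.

If all level sets are convex, each equals its closed convex hull. Then $\IC$ is
the minimum of $\KL(Q\|R)$ over the compact set $C_{\psi(P)}$, and it is
positive when $Q\notin C_{\psi(P)}$. If some $C_\theta$ is not convex, take
$P\in C_\theta$ and $Q\in\operatorname{conv}C_\theta\setminus C_\theta$. Then
$Q\in\cP$, $\psi(Q)\ne\psi(P)$ and $\IC=0$.
\end{proof}

\end{document}
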